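\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CLWE}{\mathrm{CLWE}}
\newcommand{\cP}{\mathcal{P}}

\title{The Computational Cost of Debiasing Indicator Functions:\\ Lattice-Based Lower Bounds for Optimal Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much first-stage error can be removed when a regression function appears inside an indicator, as it does in the welfare gain of the optimal treatment rule. We consider a randomized experiment with $n$ units, a linear treatment effect, and $p\approx n^{1-2d}$ well-conditioned sub-Gaussian covariates of unknown distribution, so that the first stage converges at rate $n^{-d}$ with $0<d<1/2$. Assuming that continuous learning with errors, a lattice problem, is hard, we prove that no polynomial-time estimator improves on the exponent $\min\{1/2,d(1+\alpha)\}$ of first-order debiased machine learning, where $\alpha\in[0,1]$ is the margin exponent. In polynomial time, therefore, the first-stage exponent is optimal without a margin condition, and root-$n$ estimation requires $d\ge1/4$ even when $\alpha=1$. These limits are not statistical: with unrestricted running time the exponent can be improved whenever it is below $1/2$. If the lattice problem is exponentially hard, $\alpha=1$, and further covariates can be drawn at unit cost, the best error in time $T$ is of exact order $n^{-1/2}+p/(n\log T)$ for $n^C\le T\le\exp(c\sqrt p/\log n)$. For $d<1/4$, root-$n$ accuracy then takes time $\exp\{\Theta(p/\sqrt n)\}$.
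\end{abstract}

\section{Introduction}
\label{sec_intro}

This paper examines the limits of debiased machine learning (DML) for parameters in which a regression function enters an indicator. The leading example is the welfare gain $\E[\tau(Z)\one\{\tau(Z)>0\}]$ from treating exactly those units whose conditional average treatment effect (CATE) $\tau(Z)$ is positive.

Let $\delta$ denote the $L_2$ error of the first stage. \citet{Park} replaces the indicator by a sigmoid of slope $s_n$ and imposes no margin condition. Smoothing causes a bias of order $1/s_n$, and the orthogonal score leaves a drift of order $s_n\delta^2$. The best slope is $s_n\asymp1/\delta$, and the resulting bias-aware interval has length of order $\delta$, which is the rate of the first stage itself. Park names sharper bias bounds as a direction for further work. For smooth functionals, higher-order corrections can reduce the drift once a model for the regression is available \citep{Robins}. One might hope to do the same here, raise the slope, and shorten the interval by a power of $n$.

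We show that this is possible statistically but, under a standard cryptographic assumption, impossible in polynomial time. The obstruction arises in a simple model: a randomized experiment, a correctly specified linear CATE, and $p\approx n^{1-2d}$ well-conditioned sub-Gaussian covariates whose distribution is unknown. Least squares has error $\delta=\sqrt{p/n}\asymp n^{-d}$. Suppose that $\Pr(|\tau(Z)|\le t)\lesssim t^\alpha$ for some $\alpha\in[0,1]$, where $\alpha=0$ means that there is no margin condition. The assumption concerns continuous learning with errors (CLWE), whose polynomial-time hardness follows from the worst-case quantum hardness of lattice problems \citep{BRST}. Our main theorem converts an accurate estimator of welfare into an algorithm for CLWE. It has two consequences in this model.

First, if CLWE has no polynomial-time algorithm, the best worst-case error of a polynomial-time estimator is
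\[
n^{-1/2}+\delta^{1+\alpha}
\]
up to a factor $n^{o(1)}$, and first-order DML attains it. For $\alpha=0$ this is the rate in \citet{Park}. For $\alpha=1$ it says that the familiar $n^{-1/4}$ requirement on the first stage \citep{CCDDHNR} has the best possible exponent. An estimator with unrestricted running time does polynomially better on the same data whenever $d(1+\alpha)<1/2$.

Second, if CLWE is exponentially hard and further covariates can be drawn at unit cost, we find the exact trade-off between time and accuracy for $\alpha=1$. For $n^C\le T\le\exp(c\sqrt p/\log n)$, the best errors in time $T$ are of order
\[
\frac1{\sqrt n}+\frac{\delta^2}{\log T}\quad\text{for welfare},\qquad\qquad
\frac{\delta}{\sqrt{\log T}}\quad\text{for the share treated}.
\]
The upper bound uses a smoother of slope $s_n$ and removes its drift exactly, at cost $n^{O(1)}\exp\{O(s_n^2\delta^2)\}$. For $d<1/4$, root-$n$ estimation of welfare takes time $\exp\{\Theta(\sqrt n\,\delta^2)\}$. The scaled remainder $\sqrt n\,\delta^2$, which DML assumes to vanish, is thus the order of the logarithm of the time needed to remove it.

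Inference on optimal welfare has been studied by \citet{LvdL}, \citet{Semenova}, \citet{CCG} and \citet{Whitehouse}. These papers give sufficient conditions for root-$n$ inference that combine first-stage rates with restrictions near the cutoff. On the side of necessity, \citet{BKW} and \citet{JS} show that first-order debiasing is optimal for several smooth functionals when the analyst knows only the accuracy of a black-box first stage. Their lower bounds can be avoided by using a model for the regression. Ours applies to an analyst who knows the correct model. \citet{Koch} show that optimal welfare over many discrete cells can be estimated only at a logarithmic rate under weak signals. That limit is statistical, as in \citet{CaiLow}, and standardized cell indicators do not satisfy our sub-Gaussian condition. \citet{XH} find computational barriers for testing linear functionals in sparse regression. Our model has no sparsity, and its first stage is easy to compute.

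The closest work on the estimation side concerns linear contextual bandits. \citet{KVB} estimate the optimal value to accuracy $\varepsilon$ from about $\sqrt p/\varepsilon^2$ observations when covariates are Gaussian. \citet{Lee} allow non-Gaussian covariates with known moments, using polynomial approximation and U-statistics. Their sample size is exponential in $1/\varepsilon$, and they conjecture that this is unavoidable. Our estimators build on their U-statistics and on the idea, going back to \citet{LNS}, of estimating an analytic approximation without bias. In our model the exponential appears in the running time, while the number of outcomes remains polynomial.

Several parts of the reduction have precedents. Distributions with a hidden non-Gaussian direction were used for lower bounds by \citet{DKS}, and \citet{BRST} generate them from CLWE by rejection sampling. \citet{DKR} and \citet{Tiegel} use the correlation of thresholds with periodic functions to prove hardness of agnostic learning, where the labels need not follow the model. Here the outcomes must follow a correct linear regression with Gaussian errors, and they must reveal the coefficient vector to the usual accuracy $\delta$, although the reduction does not know that vector. We generate them by a Gaussian decomposition related to those in \citet{BD} and \citet{KLSS}. We are not aware of an earlier computational lower bound for estimating optimal welfare in a correctly specified linear model.

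Section \ref{sec_nondiff} defines the parameters and the cost of a procedure. Section \ref{sec_est} presents the estimators and the results, and Section \ref{sec_conc} concludes. Appendix \ref{app_clwe} reviews CLWE, and Appendix \ref{app_proofs} contains the proofs.

\section{Non-differentiable Effects}
\label{sec_nondiff}

We observe $n$ independent copies of $W=(Y,D,Z')'$. The vector $Z\in\R^p$ contains covariates or dictionary terms and may include an intercept. The treatment $D$ is a fair coin independent of $(Y(0),Y(1),Z)$, and $Y=Y(D)$. The transformed outcome $U=(4D-2)Y$ satisfies
\[
\E[U\mid Z]=\tau(Z)\equiv\E[Y(1)-Y(0)\mid Z].
\]
For $j\in\{0,1\}$, define
\[
\theta_j=\E[m_j(\tau(Z))],\qquad m_0(x)=\one\{x>0\},\qquad m_1(x)=x\one\{x>0\}.
\]
Then $\theta_1$ is the welfare gain of the optimal rule over treating no one, and $\theta_0$ is the share of the population that this rule treats.

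We fix $d\in(0,1/2)$ and $\alpha\in[0,1]$, both rational so that a program can store them, and set
\[
p=\lceil n^{1-2d}\rceil,\qquad\delta=\sqrt{p/n}.
\]
The exponent $d$ plays the role of $d_\gamma$ in \citet{Park}.

A \emph{procedure} is a randomized program that receives the $n$ observations. It may also request independent draws of $Z$ without outcomes, which we call \emph{unlabeled draws}. Allowing these makes the lower bounds stronger, and we state when an estimator uses them. Real numbers are read one binary digit at a time. The \emph{cost} of a procedure is the length of its program plus the largest number of steps it takes, with each unlabeled draw counting as a step. A procedure runs in \emph{polynomial time} if one program serves all $n$ at a cost bounded by a power of $n$.

\section{Estimation and Inference}
\label{sec_est}

\subsection{Estimators}

Take disjoint folds $I_1,\dots,I_4$ of size $\lfloor n/4\rfloor$, and let $\tilde\beta$ be the least squares coefficient of $U$ on $Z$ in $I_1$. The \emph{first-order estimator} is
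\[
\hat\theta_j^{\mathrm{fo}}=\frac1{|I_2|}\sum_{i\in I_2}U_i^{\,j}\,\one\{Z_i'\tilde\beta>0\}.
\]
For $j=1$, the summand is the orthogonal score $g(\hat\tau)+g'(\hat\tau)(U-\hat\tau)$ with $\hat\tau=Z'\tilde\beta$ and $g=m_1$. For $j=0$ it is the plug-in score.

The second estimator smooths the indicator and then corrects the drift to all orders. For an integer $k\ge1$, let
\[
h=\frac{\delta}{\sqrt k},\qquad
J(u)=\frac3{8\pi}\left(\frac{\sin(u/4)}{u/4}\right)^4,\qquad
g_j(x)=\int m_j(x-hu)J(u)\,du.
\]
The function $J$ is a probability density, so $g_0$ is a smoothed indicator with slope of order $s_n=1/h$. The choice in \citet{Park} corresponds to bounded $k$. Unlike the sigmoid, $g_j$ equals its Taylor series on the whole real line.

Let $\nu=n/8$, and let $N$ be a Poisson variable with mean $\nu$, independent of the data. Given vectors $\xi_1,\xi_2,\dots$, define
\begin{equation}
\hat g_j(z)=\sum_{l=0}^N\frac{g_j^{(l)}(0)}{\nu^l}\sum_{1\le i_1<\dots<i_l\le N}(z'\xi_{i_1})\cdots(z'\xi_{i_l}).
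\label{eq:ghat}
\end{equation}
The inner sums are the coefficients of the polynomial $\prod_{i\le N}(1+x\,z'\xi_i)$ in $x$, so they take $O(n^2)$ arithmetic operations when $N\le n$. If $N$ exceeds the number of available vectors, which has probability $o(1)$, we report zero.

Let $\hat\Sigma$ be the second-moment matrix of $n^3$ unlabeled draws, and put $\xi_i=\hat\Sigma^{-1}Z_iU_i$. With $M$ further unlabeled draws $\tilde Z_1,\dots,\tilde Z_M$, the \emph{all-order estimator} is
\[
\hat\theta_{j,k}=\frac1M\sum_{i=1}^M\hat g_j(\tilde Z_i).
\]

\subsection{Theoretical Results}

Fix $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant.

\begin{assumption}
\label{as:lin}
$\tau(Z)=Z'\beta$ with $\|\beta\|\le K$, and $\Var(U\mid Z)\le K$.
\end{assumption}
The first stage is correctly specified, and the errors may be heteroskedastic.

\begin{assumption}
\label{as:des}
The smallest eigenvalue of $\Sigma=\E[ZZ']$ is at least $1/K$, and $\E\exp\{(v'Z)^2/K\}\le2$ for every unit vector $v$.
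\end{assumption}
We call a distribution with the second property \emph{sub-Gaussian}. Nothing else is known about the covariates.

\begin{assumption}
\label{as:mar}
$\Pr(|\tau(Z)|\le t)\le Kt^\alpha$ for all $t>0$.
\end{assumption}
This places no restriction when $\alpha=0$. A bounded density of $\tau(Z)$ gives $\alpha=1$.

Let $\cP_\alpha$ be the set of distributions satisfying Assumptions \ref{as:lin}--\ref{as:mar}. An estimator of $\theta_j$ \emph{has error at most} $\varepsilon$ if
\[
\inf_{P\in\cP_\alpha}{\Pr}_P\big(|\hat\theta-\theta_j|\le\varepsilon\big)\ge0.9.
\]
All statements are for sufficiently large $n$. Unless noted otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

The first proposition is a standard benchmark.

\begin{prop}
\label{prop:fo}
The estimator $\hat\theta_j^{\mathrm{fo}}$ runs in polynomial time, uses no unlabeled draws, and has error at most $C\{n^{-1/2}+(\delta^2\log n)^{(j+\alpha)/2}\}$.
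\end{prop}

The next one describes what additional computation achieves.

\begin{prop}
\label{prop:all}
Let $1\le k\le\sqrt p/\log n$ and $M=\lceil ne^{Ck}\rceil$ for a large enough $C$. The estimator $\hat\theta_{j,k}$, which uses unlabeled draws, has cost at most $n^Ce^{Ck}$ and error at most
\[
C\left\{n^{-1/2}+(\delta^2/k)^{(j+\alpha)/2}\right\}.
\]
\end{prop}

We now turn to lower bounds. In the problem $\CLWE_k$, a test receives independent pairs $(G,\Phi)$ with $G\sim N(0,I_k)$ and $\Phi\in[0,2\pi)$. Under the \emph{null}, $\Phi$ is uniform and independent of $G$. Under the \emph{alternative},
\begin{equation}
\Phi=6\sqrt k\,u'G+E\pmod{2\pi},
\label{eq:clwe}
\end{equation}
where $E\sim N(0,1)$ is independent noise and $u$ is a uniformly random unit vector common to all pairs. A test \emph{solves} the problem if its probabilities of accepting the null under the two hypotheses differ by at least $1/4$.

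\begin{assumption}
\label{as:poly}
No single program solves $\CLWE_k$ for all large $k$ at a cost polynomial in $k$.
\end{assumption}
By \citet{BRST}, this holds unless a polynomial-time quantum algorithm approximates worst-case lattice problems within polynomial factors; see Appendix \ref{app_clwe}.

\begin{assumption}
\label{as:exp}
There is $c_H>0$ such that, for all large $k$, no test of cost at most $e^{c_Hk}$ solves $\CLWE_k$.
\end{assumption}
This stronger assumption is used only in Corollary \ref{cor:exact}. We know of no algorithm that contradicts it.

To state the main theorem, let $F_0$ be the following distribution of $Z=(Z_0,X')'$. The vector $X$ is $N(0,I_{p-1})$. Independently, $Z_0$ equals zero with probability
\[
\kappa=(\delta^\alpha-\delta)/2
\]
and is standard normal otherwise. For $\alpha=1$, $F_0$ is exactly $N(0,I_p)$. The theorem itself uses no hardness assumption.

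\begin{thm}
\label{thm:main}
There are absolute constants $c_1,C_1>0$ with the following property. Let $k$ be an integer with $\log n\le k\le\sqrt p/\log n$, and let
\[
\varepsilon=c_1\,\delta^{j+\alpha}\,k^{-(1+j)/2}.
\]
Suppose that a procedure of cost $T$ reports an interval that
\begin{enumerate}
\item[(a)] contains $\theta_j$ with probability at least $0.9$ under every $P\in\cP_\alpha$, and
\item[(b)] has length at most $2\varepsilon$ with probability at least $1/2$ under every $P\in\cP_\alpha$ for which $Z\sim F_0$.
\end{enumerate}
Then a test of cost at most $(n+T)^{C_1}$ solves $\CLWE_k$. The test is a fixed program that is given $(n,k,T)$ and calls the procedure once. In particular, the conclusion holds if an estimator of cost $T$ has error at most $\varepsilon$.
\end{thm}

The proof multiplies the covariate density by $1+e^{-1/2}\cos(\omega\tau(z))$, or by its sine analogue for $j=0$, with $\omega\asymp\sqrt k/\delta$. This oscillation is finer than the resolution of the first stage, and detecting it is as hard as $\CLWE_k$. It nevertheless changes $\theta_j$, because the Fourier transform of a jump or a kink decays only like $\omega^{-1-j}$.

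\begin{cor}
\label{cor:poly}
Suppose Assumption \ref{as:poly} holds, and let $\epsilon>0$. No polynomial-time estimator of $\theta_j$ has error at most
\[
n^{-\min\{1/2,\;d(j+\alpha)\}-\epsilon}
\]
for all large $n$. No polynomial-time interval satisfies (a) and (b) with $\varepsilon=n^{-d(j+\alpha)-\epsilon}$ for all large $n$.
\end{cor}

By Proposition \ref{prop:fo}, the first-order estimator therefore has the best exponent available in polynomial time. For root-$n$ estimation of welfare in polynomial time, $d>1/(2+2\alpha)$ is sufficient and, under Assumption \ref{as:poly}, $d\ge1/(2+2\alpha)$ is necessary.

\begin{cor}
\label{cor:exact}
Suppose Assumption \ref{as:exp} holds and $\alpha=1$. Let $\varepsilon_j^*(T)$ be the infimum of the errors of estimators of $\theta_j$ of cost at most $T$, with unlabeled draws allowed. With constants depending on $K$ and $c_H$,
\[
\varepsilon_1^*(T)\asymp\frac1{\sqrt n}+\frac{p}{n\log T},\qquad
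\varepsilon_0^*(T)\asymp\sqrt{\frac{p}{n\log T}}
\qquad\text{for }\ n^C\le T\le\exp\!\left(\frac{c\sqrt p}{\log n}\right).
\]
If $d<1/4$, then for every sufficiently large constant $B$, the least cost of estimating $\theta_1$ with error at most $B/\sqrt n$ is $\exp\{\Theta(p/\sqrt n)\}$.
\end{cor}

\begin{rem}
The distributions in the proof are regular in the usual senses. Both conditional means are linear, the errors are Gaussian with known variance, and the covariate density is within a factor of five of that of $F_0$. The test generates both potential outcomes of every unit, so the theorem also covers adaptive assignment of treatment to the $n$ units. It can also append polynomially many irrelevant Gaussian covariates. The lower bounds thus extend to sparse high-dimensional regressions, with $p$ read as the number of nonzero coefficients, even when the support is known.
\end{rem}

\begin{rem}
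Condition (b) concerns a single covariate distribution. If $Z$ is known to be $N(0,I_p)$, then $\theta_1=\|\beta\|/\sqrt{2\pi}$, and estimation reduces to a quadratic functional. Under Assumption \ref{as:poly}, a polynomial-time interval with uniform coverage over $\cP_1$ cannot improve on the length $\delta^2$ by a power of $n$ even when the covariates happen to be exactly Gaussian.
\end{rem}

\subsection{Unrestricted Computation}

Proposition \ref{prop:all} uses more unlabeled draws as $k$ grows. It could therefore seem that the obstacle is a lack of information about the covariates. The following variant rules this out. It replaces the unlabeled draws by a search over sub-Gaussian distributions.

\begin{prop}
\label{prop:stat}
There is an estimator of $\theta_1$ that uses only the $n$ observations, with no bound on its cost, and has error at most
\[
C\left\{n^{-1/2}+\left(\frac{\sqrt p\,\log n}{n}\right)^{(1+\alpha)/2}+\delta^{2+\alpha/2}\log n\right\}.
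\]
\end{prop}

Its exponent is $\min\{1/2,\,(1+\alpha)(1+2d)/4,\,d(2+\alpha/2)\}$. This exceeds the exponent in Corollary \ref{cor:poly} whenever $d(1+\alpha)<1/2$. Under Assumption \ref{as:poly}, there is thus a polynomial gap for every $d\in(0,1/2)$ when no margin condition is imposed. For $\alpha=1$ and $1/5<d<1/4$, a root-$n$ estimator exists, but none runs in polynomial time.

\section{Conclusion}
\label{sec_conc}

In a linear experiment with sub-Gaussian covariates, and assuming that CLWE is hard, first-order debiasing has the best exponent that any polynomial-time estimator of optimal welfare can have. This gives a reason to retain a bias allowance like that of \citet{Park} even when the regression model is known: no tractable higher-order correction can reduce it by a power of $n$.

Three limitations remain. The lower bounds are conditional on the hardness of CLWE. For $\alpha<1$, the second term in Proposition \ref{prop:all} exceeds the bound in Theorem \ref{thm:main} by the factor $k^{(1-\alpha)/2}$, so we have not determined the power of $\log T$ in that case. Finally, the exact trade-off in Corollary \ref{cor:exact} relies on unlabeled draws, and the cost of root-$n$ estimation without them may be higher.

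\appendix

\section{Continuous Learning with Errors}
\label{app_clwe}

\citet{BRST} define CLWE in dimension $k$ through pairs $(y,z)$, where $y$ has density $e^{-\pi\|y\|^2}$ and $z=\gamma\,u'y+e\pmod1$. The noise $e$ has density proportional to $e^{-\pi e^2/b^2}$. They prove the following. If $b\in(0,1)$, $\gamma\ge2\sqrt k$, and $\gamma/b$ is polynomially bounded, then a polynomial-time algorithm that distinguishes such pairs from pairs with uniform $z$ yields a polynomial-time quantum algorithm for the lattice problems GapSVP and SIVP, within polynomial factors and in the worst case.

With $G=\sqrt{2\pi}\,y$ and $\Phi=2\pi z$, equation \eqref{eq:clwe} is the case $b=(2\pi)^{-1/2}$ and $\gamma=6\sqrt{k/(2\pi)}\ge2\sqrt k$. \citet{GVV} also give classical reductions to CLWE from the ordinary learning with errors problem. These results motivate Assumption \ref{as:poly} and are not used in our proofs.

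\section{Proofs of Results}
\label{app_proofs}

We use the following bound \citep[Theorem 5.39 and Remark 5.40]{Vershynin}. If $\hat\Sigma$ is the second-moment matrix of $n'\ge p$ independent draws from a sub-Gaussian distribution, then
\begin{equation}
\|\hat\Sigma-\Sigma\|\le C\sqrt{p/n'}\quad\text{with probability at least }1-2e^{-cp}.
\label{eq:cov}
\end{equation}

\subsection{Proposition \ref{prop:fo}}
\label{app_fo}

\begin{proof}
The average of $Z_i\{U_i-\tau(Z_i)\}$ over $I_1$ has expected squared norm at most $Cp/n$. Together with \eqref{eq:cov}, this gives $\|\tilde\beta-\beta\|\le C\delta$ with probability at least $0.99$. Condition on such a fold. Put $\Delta=Z'(\tilde\beta-\beta)$, and choose $t=C\delta\sqrt{\log n}$ so that $\Pr(|\Delta|>t)\le n^{-2}$.

The indicators of $\tau(Z)>0$ and $Z'\tilde\beta>0$ differ only if $|\tau(Z)|\le|\Delta|$. The absolute bias is therefore at most
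\[
t^j\Pr(|\tau(Z)|\le t)+\E\big[|\tau(Z)|^j\one\{|\Delta|>t\}\big]\le Kt^{j+\alpha}+C/n.
\]
The variance is at most $C/n$, and Chebyshev's inequality gives the result. Rounding to polynomially many digits changes $\Delta$ and $U$ by negligible amounts.
\end{proof}

\subsection{Proposition \ref{prop:all}}

Let $w(x)=\min\{1,h^2/x^2\}$, which is $(2/h)$-Lipschitz. Note that $1/n\le h^2\le1$. By Assumption \ref{as:mar},
\begin{equation}
\E w(\tau(Z))\le\int_0^1\Pr\big(|\tau(Z)|\le h/\sqrt x\big)\,dx\le2Kh^\alpha.
\label{eq:w}
\end{equation}
The smoothed functions satisfy $0\le g_1'=g_0\le1$ and
\begin{equation}
|g_j-m_j|\le Ch^jw,\qquad|g_j^{(l)}|\le C2^lh^{j-l}w\quad\text{for }l\ge1+j.
\label{eq:g}
\end{equation}
For the first bound, the symmetry of $J$ gives $|g_j(x)-m_j(x)|=\int_{|x|/h}^\infty(hu-|x|)^jJ(u)\,du$, and $J(u)\le C\min\{1,u^{-4}\}$. For the second, $g_j^{(l)}(x)=h^{j-l}J^{(l-1-j)}(x/h)$. The Fourier transform of $J$ is proportional to the fourfold convolution of the indicator of $[-1/4,1/4]$, so it is twice continuously differentiable and supported on $[-1,1]$. Fourier inversion and two integrations by parts give $|J^{(i)}(u)|\le C(1+i)^2\min\{1,u^{-2}\}$ for all $i\ge0$.

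\begin{lem}
\label{lem:poisson}
Let $1\le k\le\sqrt p/\log n$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and independent of $N$, with mean $b$ and with $\Omega=\E[\xi_1\xi_1']$ satisfying $\|\Omega\|\le C$. Then $\E\hat g_j(z)=g_j(z'b)$ for every $z$. For every sub-Gaussian distribution $Q$ and measurable set $S$,
\begin{align}
\int\E[\hat g_j(z)^2]\,dQ(z)&\le Ce^{Ck},\label{eq:diag}\\
\Var\left(\int_S\hat g_j\,dQ\right)&\le\frac Cn+C\left(h^j\int_Sw(z'b)\,dQ(z)\right)^2.\label{eq:off}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:g}, the formula $\mu(ds)=(2\pi\mathrm i)^{-1}\sum_{l\ge0}g_j^{(l)}(0)s^{-l-1}ds$ defines a finite complex measure on the circle $|s|=3/h$. Its $l$th moment is $g_j^{(l)}(0)$. Also by \eqref{eq:g}, $g_j$ equals its Taylor series. Hence
\[
g_j^{(l)}(x)=\int s^le^{sx}\mu(ds),\qquad
\hat g_j(z)=\int\prod_{i\le N}\left(1+\frac{s\,z'\xi_i}{\nu}\right)\mu(ds).
\]
For $z,\tilde z\in\R^p$, write $x=z'b$, $y=\tilde z'b$ and $\rho=z'\Omega\tilde z/\nu$. The generating function of the Poisson distribution gives
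\[
\E\prod_{i\le N}\left(1+\frac{s\,z'\xi_i}\nu\right)\left(1+\frac{t\,\tilde z'\xi_i}\nu\right)=\exp(sx+ty+st\rho).
\]
The same calculation with absolute values is finite, which justifies Fubini's theorem. Taking $t=0$ and integrating in $s$ proves unbiasedness. Integrating in both variables gives
\begin{equation}
\mathrm{Cov}\big(\hat g_j(z),\hat g_j(\tilde z)\big)=\sum_{l\ge1}\frac{\rho^l}{l!}\,g_j^{(l)}(x)\,g_j^{(l)}(y).
\label{eq:series}
\end{equation}
By \eqref{eq:g} and $\nu h^2=p/(8k)$, the terms with $l\ge1+j$ have absolute sum at most
\begin{equation}
Ch^{2j}w(x)w(y)\exp\big(32k|z'\Omega\tilde z|/p\big).
\label{eq:tail}
\end{equation}
When $j=1$ there is one more term, $\rho\,g_0(x)g_0(y)$.

Let $Z,\tilde Z$ be independent with distribution $Q$. The sub-Gaussian property implies $\E e^{v'Z}\le2e^{K\|v\|^2/4}$ for all $v$. Averaging over $v\sim N(0,2\lambda I_p)$ yields
\[
\E e^{\lambda\|Z\|^2}\le2(1-\lambda K)^{-p/2}\le2e^{\lambda Kp}\qquad\text{for }0\le\lambda\le1/(2K).
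\]
Apply this to \eqref{eq:tail} with $z=\tilde z$ and $\lambda=32k\|\Omega\|/p=o(1)$. The remaining term and the squared mean have bounded integrals, since $p\le n$ and $\|b\|^2\le\|\Omega\|$. This proves \eqref{eq:diag}.

For \eqref{eq:off}, we integrate \eqref{eq:series} over $S\times S$, and we may assume $\Omega\ne0$. Put $V=|Z'\Omega\tilde Z|/(\|\Omega\|\sqrt p)$. The preceding bounds give $\E e^V\le4\E e^{K\|Z\|^2/(4p)}\le C$. The exponent in \eqref{eq:tail} is at most $CV/\log n$. It is bounded on $\{V\le2\log n\}$, which contributes the second term in \eqref{eq:off}. The complement contributes at most
\[
C\,\E\big[e^{V/2}\one\{V>2\log n\}\big]\le C\,\E[e^V]/n\le C/n.
\]
The additional term for $j=1$ integrates to $a'\Omega a/\nu$ with $a=\int_Sg_0(z'b)z\,dQ(z)$. Since $\|a\|\le\sup_{\|v\|=1}\E|v'Z|\le C$, it is also at most $C/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
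We may analyze the estimator with an infinite sequence of observations, because $\Pr(N>n)=o(1)$. By \eqref{eq:cov}, $\|\hat\Sigma-\Sigma\|\le C/n$ with probability $1-o(1)$. Condition on such a $\hat\Sigma$. Then $b=\hat\Sigma^{-1}\Sigma\beta$ satisfies $\|b-\beta\|\le C/n\le Ch^2$. Also $\|\Omega\|\le C$, because $\E[(v'Z)^2U^2]\le\E[(v'Z)^2\{K+\tau(Z)^2\}]\le C$ for unit $v$.

Apply Lemma \ref{lem:poisson} with $Q$ the distribution of $Z$ and $S=\R^p$. The function $g_j$ is $Ch^{j-1}$-Lipschitz, so \eqref{eq:w} and \eqref{eq:g} give
\[
|\E g_j(Z'b)-\theta_j|\le Ch^{j+1}+Ch^j\E w(\tau(Z))\le Ch^{j+\alpha}.
\]
Likewise $\E w(Z'b)\le\E w(\tau(Z))+Ch\le Ch^\alpha$. By the law of total variance,
\[
\Var(\hat\theta_{j,k})\le C/n+Ch^{2(j+\alpha)}+Ce^{Ck}/M.
\]
The error bound follows from the choice of $M$ and Chebyshev's inequality.

There are $n^{O(1)}M$ arithmetic operations. The coefficients in \eqref{eq:ghat} come from the Taylor series of $J$, together with $g_0(0)=1/2$ and $g_1(0)=6h\log(2)/\pi$. With probability $1-o(1)$, all inputs are at most $e^n$ in absolute value and $\|\hat\Sigma^{-1}\|\le2K$. On this event, all intermediate quantities and their sensitivities to rounding are at most $\exp(n^{O(1)})$, so polynomially many digits suffice. The program is stopped if it exceeds its budget.
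\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}
All constants in this proof are absolute. Steps 1--3 turn a sample from $\CLWE_k$ into an experiment. Steps 4--5 show that the experiment belongs to $\cP_\alpha$ and that its value of $\theta_j$ reveals the hypothesis. Steps 6--7 define the test and bound its cost.

Put $q=p-1$. By \eqref{eq:cov}, there is $C_0$ such that an $n\times q$ matrix $\mathbf X$ satisfies $\|\mathbf X\|^2\le C_0n$ with probability $1-o(1)$ whenever its rows are i.i.d.\ with density at most five times the standard normal density. Define
\[
s^2=\frac1{4C_0n},\qquad r_0=\frac{s\sqrt q}2,\qquad\omega=\frac{6\sqrt k}{r_0}.
\]
Then $r_0\asymp\delta$ and $\omega\asymp\sqrt k/\delta$. All phases below are taken modulo $2\pi$.

\medskip\noindent\emph{Step 1: a Gaussian secret in dimension $q$.}
The test draws a uniformly random orthogonal $q\times q$ matrix $O$, and an independent $R$ distributed as the norm of a $N(0,s^2I_q)$ vector. It aborts if $R<r_0$, which has probability $o(1)$. Let $a=(R^2-r_0^2)^{1/2}$. For each pair $(G,\Phi)$, it draws a fresh $H\sim N(0,I_{q-k})$ and sets
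\[
X=O\binom GH,\qquad\Phi^*=\Phi+\omega aH_1.
\]
Under the alternative, define
\[
v_1=O\binom{r_0u}{ae_1},
\]
where $e_1$ is the first coordinate vector of $\R^{q-k}$. Given $(u,O,R)$, the new pairs are i.i.d., with $X\sim N(0,I_q)$ and $\Phi^*=\omega v_1'X+E$. Their distribution depends only on $v_1$. The vector $v_1$ has norm $R$ and an independent uniform direction.

Up to total variation distance $o(1)$, we may therefore assume the following. There is an unobserved $v_1\sim N(0,s^2I_q)$. Given $v_1$, the pairs $(X,\Phi^*)$ are i.i.d.\ with $X\sim N(0,I_q)$. Under the alternative, $\Phi^*=\omega v_1'X+E$. Under the null, $\Phi^*$ is uniform and independent of $X$, and $v_1$ is an independent vector introduced only for the analysis.

\medskip\noindent\emph{Step 2: covariates.}
The test draws an independent $v_2\sim N(0,s^2I_q)$. Define
\[
\zeta=v_1+v_2,\qquad\beta=(1,\zeta')',\qquad\tau(Z)=Z_0+\zeta'X.
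\]
The test does not know $\zeta$. For each pair $(X,\Phi^*)$, it draws a fresh $Z_0$ as in $F_0$ and computes
\[
\Psi=\Phi^*+\omega(Z_0+v_2'X).
\]
Let $\chi_0=\sin$ and $\chi_1=\cos$. The test retains $Z=(Z_0,X')'$ with probability $\{1+\chi_j(\Psi)\}/2$.

Under the null, $\Psi$ is uniform and independent of $Z$, so the retained vectors are i.i.d.\ from $F_0$. Under the alternative, $\Psi=\omega\tau(Z)+E$. Since $\E\chi_j(x+E)=e^{-1/2}\chi_j(x)$, the retained vectors are, given $(v_1,v_2)$, i.i.d.\ from the distribution $F_\zeta$ with
\begin{equation}
\frac{dF_\zeta}{dF_0}(z)=\frac{1+e^{-1/2}\chi_j(\omega\tau(z))}{1+e^{-1/2}\,\E_{F_0}\chi_j(\omega\tau(Z))}\in\left[\frac15,5\right].
\label{eq:tilt}
\end{equation}
The first $n$ retained vectors are the experimental units, and the rest serve as unlabeled draws. Each proposal is retained with probability at least $1/6$. Thus $10(n+T)$ pairs supply enough vectors with probability $1-o(1)$, and the test aborts otherwise.

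\medskip\noindent\emph{Step 3: outcomes.}
Let $\mathcal Z$ denote the infinite sequence of retained vectors. Under either hypothesis, its distribution given $(v_1,v_2)$ depends only on $\zeta$. The Gaussian vectors $v_2-v_1$ and $\zeta=v_1+v_2$ are independent. Consequently,
\begin{equation}
v_2-v_1\sim N(0,2s^2I_q)\quad\text{independently of }(\zeta,\mathcal Z).
\label{eq:indep}
\end{equation}
Stack the experimental units into $\mathbf Z_0\in\R^n$ and $\mathbf X\in\R^{n\times q}$. The test aborts if $2s^2\|\mathbf X\|^2>1/2$, which has probability $o(1)$ by \eqref{eq:tilt} and the choice of $s$. Otherwise it draws $\eta\sim N(0,I_n-2s^2\mathbf X\mathbf X')$ and computes
\[
\mathbf U=\mathbf Z_0+2\mathbf Xv_2+\eta.
\]
This uses only known quantities. Because $2v_2=\zeta+(v_2-v_1)$,
\[
\mathbf U=(\mathbf Z_0+\mathbf X\zeta)+\{\mathbf X(v_2-v_1)+\eta\}.
\]
By \eqref{eq:indep}, the term in braces is exactly $N(0,I_n)$ given $(\zeta,\mathcal Z)$. Finally, the test sets $Y_i(1)=U_i/2$ and $Y_i(0)=-U_i/2$, and draws fair coins $D_i$. Then $(4D_i-2)Y_i=U_i$.

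Let $P_\zeta^0$ and $P_\zeta^1$ be the distributions with $U\mid Z\sim N(\tau(Z),1)$, these potential outcomes, and covariate distributions $F_0$ and $F_\zeta$, respectively. We have shown that, up to total variation distance $o(1)$, the input to the procedure arises by drawing $\zeta\sim N(0,2s^2I_q)$ and then sampling from $P_\zeta^0$ under the null, or from $P_\zeta^1$ under the alternative.

\medskip\noindent\emph{Step 4: membership in $\cP_\alpha$.}
Write $r=\|\zeta\|$ and $\bar r^2=2s^2q$. By Chebyshev's inequality, the event
\[
\mathcal G=\big\{|r^2/\bar r^2-1|\le15/\sqrt q\big\}
\]
has probability at least $0.99$. Fix $\zeta\in\mathcal G$, so that $r_0\le r\le1$ and $r\asymp\delta$. Assumption \ref{as:lin} holds because $\|\beta\|^2\le2$ and $\Var(U\mid Z)=1$.

Under $F_0$, we have $\Sigma\succeq I_p/2$, and each unit linear combination of $Z$ is a mixture of centered normals of variance at most one. Moreover,
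\begin{equation}
\tau(Z)\sim\kappa N(0,r^2)+(1-\kappa)N(0,1+r^2),
\label{eq:mix}
\end{equation}
which gives
\[
{\Pr}_{F_0}(|\tau(Z)|\le t)\le\delta^\alpha\min\{1,t/r\}+\min\{1,t\}\le\{(\delta/r)^\alpha+1\}t^\alpha\le Ct^\alpha.
\]
By \eqref{eq:tilt}, expectations of nonnegative functions change by a factor of at most five under $F_\zeta$. Apply this to $(v'Z)^2$, to $\exp\{(v'Z)^2/K\}-1$, and to $\one\{|\tau(Z)|\le t\}$. It follows that $P_\zeta^0,P_\zeta^1\in\cP_\alpha$ when $K_0$ is large enough.

\medskip\noindent\emph{Step 5: separation of the parameters.}
Let $\phi$ be the standard normal density. For $\psi(x)=\phi(x)$ or $\psi(x)=\{x\phi(x)\}'$, two integrations by parts give
\[
\int_0^\infty\psi(x)\sin(\lambda x)\,dx=\frac{\phi(0)}\lambda+O(\lambda^{-2}).
\]
Also $\int_0^\infty x\phi(x)\cos(\lambda x)\,dx=-\lambda^{-1}\int_0^\infty\{x\phi(x)\}'\sin(\lambda x)\,dx$. For $V\sim N(0,\sigma^2)$, we obtain
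\[
\E[m_j(V)\chi_j(\omega V)]=(-1)^j\frac{\phi(0)}{\sigma\,\omega^{1+j}}\left\{1+O\!\left(\frac1{\omega\sigma}\right)\right\}.
\]
Both components of \eqref{eq:mix} have $\omega\sigma\ge\omega r_0=6\sqrt k\to\infty$, and their contributions have the same sign. Since $\kappa/r+(1-\kappa)(1+r^2)^{-1/2}\asymp\delta^{\alpha-1}$,
\begin{equation}
\big|\E_{F_0}[m_j(\tau)\chi_j(\omega\tau)]\big|\asymp\delta^{\alpha-1}\omega^{-1-j}\asymp\delta^{j+\alpha}k^{-(1+j)/2}.
\label{eq:gap}
\end{equation}
The last expression is at least $n^{-2}$. In contrast, $|\E_{F_0}\chi_j(\omega\tau)|\le e^{-\omega^2r^2/2}\le e^{-18k}\le n^{-18}$. By \eqref{eq:tilt},
\[
\theta_j(P_\zeta^1)-\theta_j(P_\zeta^0)
=\frac{e^{-1/2}\big\{\E_{F_0}[m_j(\tau)\chi_j(\omega\tau)]-\theta_j(P_\zeta^0)\,\E_{F_0}\chi_j(\omega\tau)\big\}}{1+e^{-1/2}\,\E_{F_0}\chi_j(\omega\tau)}.
\]
As $0\le\theta_j(P_\zeta^0)\le1$, equation \eqref{eq:gap} shows that, for small enough $c_1$,
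\begin{equation}
|\theta_j(P_\zeta^1)-\theta_j(P_\zeta^0)|\ge5\varepsilon.
\label{eq:sep}
\end{equation}

The null value is nearly known. By \eqref{eq:mix},
\[
\theta_0(P_\zeta^0)=\tfrac12,\qquad\theta_1(P_\zeta^0)=\phi(0)\big\{\kappa r+(1-\kappa)\sqrt{1+r^2}\big\}.
\]
Let $\bar\theta_j$ be this value at $r=\bar r$. The derivative of the second expression in $r$ is at most $\kappa+r\le C\delta^\alpha$, and $|r-\bar r|\le C\delta/\sqrt p$ on $\mathcal G$. Since $k\le\sqrt p/\log n$, we have for both $j$ that
\begin{equation}
|\theta_j(P_\zeta^0)-\bar\theta_j|\le\varepsilon.
\label{eq:null}
\end{equation}

\medskip\noindent\emph{Step 6: the test.}
Run the procedure, and accept the null if its interval is contained in $[\bar\theta_j-3\varepsilon,\bar\theta_j+3\varepsilon]$. Under $P_\zeta^0$ with $\zeta\in\mathcal G$, conditions (a) and (b) and equation \eqref{eq:null} show that this has probability at least $0.4$. Under $P_\zeta^1$ with $\zeta\in\mathcal G$, equations \eqref{eq:sep} and \eqref{eq:null} put $\theta_j$ outside this range, so the probability is at most $0.1$. The two acceptance probabilities differ by at least
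\[
0.99\times0.4-(0.1+0.01)-o(1)\ge1/4.
\]
An estimator $\hat\theta$ with error at most $\varepsilon$ gives the interval $\hat\theta\pm\varepsilon$, which satisfies (a) and (b).

\medskip\noindent\emph{Step 7: cost and rounding.}
The test uses Gaussian draws, one Gram--Schmidt orthogonalization of a Gaussian matrix, arithmetic, elementary functions, and the square root of a matrix with eigenvalues in $[1/2,1]$. Outside an event of probability $o(1)$, all its outputs can be computed within $2^{-(n+T)^2}$ at cost polynomial in $n+T$. The procedure reads at most $T$ digits of each input. Each input is either specified exactly, as are $D_i$ and the zero values of $Z_0$, or is drawn from a bounded density. Rounding therefore changes a digit that is read, or a retention decision, with probability $o(1)$. This is absorbed in Step 6.
\end{proof}

\subsection{Corollaries \ref{cor:poly} and \ref{cor:exact}}

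\begin{proof}
We first record the parametric bound. Take $Z\sim N(0,I_p)$ and $U\mid Z\sim N(Z'\beta,1)$, with potential outcomes as in Step 3. Let $\beta$ be $e_1$ or $(1+n^{-1/2})e_1$, where $e_1$ is the first coordinate vector. Both distributions belong to $\cP_\alpha$. The Kullback--Leibler divergence between the samples is $1/2$, with or without unlabeled draws, so their total variation distance is at most $1/2$. The values of $\theta_1$ differ by $(2\pi n)^{-1/2}$. No estimator of $\theta_1$ can therefore have error less than half this amount.

For Corollary \ref{cor:poly}, this settles the case $d(j+\alpha)\ge1/2$ of the first claim, since that case requires $j=1$. The rest of the first claim follows from the second. Suppose a polynomial-time interval violates the second claim. Fix an integer $L>\max\{1/\epsilon,\,2/(1-2d)\}$, and for each $k$ put $n=k^L$. For large $k$, we have $\log n\le k\le\sqrt p/\log n$ and
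\[
n^{-d(j+\alpha)-\epsilon}\le c_1\delta^{j+\alpha}k^{-(1+j)/2}.
\]
Theorem \ref{thm:main} gives one program that solves $\CLWE_k$ for all large $k$ at polynomial cost. This contradicts Assumption \ref{as:poly}.

For the upper bounds in Corollary \ref{cor:exact}, apply Proposition \ref{prop:all} with $k=\lfloor c'\log T\rfloor$ and $c'$ small. Its cost is at most $T$ in the stated range. When $j=0$, the term $n^{-1/2}$ is dominated because $k\le p$. For the lower bounds, take $k=\lceil C'\log T\rceil$ with $C'\ge1$ so large that $(n+T)^{C_1}\le e^{c_Hk}$. This $k$ lies in the range of Theorem \ref{thm:main} if the constant $c$ in the corollary is small enough. Assumption \ref{as:exp} then gives $\varepsilon_j^*(T)\ge c_1(\delta^2/k)^{(1+j)/2}$, which we combine with the parametric bound when $j=1$.

Finally, let $d<1/4$. Then $\log n\ll p/\sqrt n\ll\sqrt p/\log n$. Proposition \ref{prop:all} with $k=\lceil p/\sqrt n\rceil$ gives error $C/\sqrt n$ at cost $\exp\{O(p/\sqrt n)\}$. Conversely, an estimator of cost $T$ and error at most $B/\sqrt n$ meets the condition of Theorem \ref{thm:main} with $k=\lfloor c_1p/(B\sqrt n)\rfloor$. Hence $(n+T)^{C_1}>e^{c_Hk}$, and $T\ge\exp\{\Omega(p/\sqrt n)\}$.
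\end{proof}

\subsection{Proposition \ref{prop:stat}}

\begin{proof}
We estimate the bias of $\hat\theta_1^{\mathrm{fo}}$ and remove it. Take $k=\lfloor\sqrt p/\log n\rfloor$, so that $h^2\asymp\sqrt p\log n/n$. Let $\hat\Sigma$ now be the second-moment matrix of $I_1$, and round $\tilde\beta$ to rational coordinates with error at most $\delta$ in norm. With probability at least $0.99$, both $\|\hat\Sigma-\Sigma\|$ and $\|\tilde\beta-\beta\|$ are at most $C\delta$. Condition on such a fold. On $I_3$, define
\[
\xi_i=\tilde\beta+\hat\Sigma^{-1}Z_i(U_i-Z_i'\tilde\beta).
\]
Then $\|\Omega\|\le C$, and $b-\beta=(I_p-\hat\Sigma^{-1}\Sigma)(\tilde\beta-\beta)$ has norm at most $C\delta^2$. In particular, $b$ belongs to a ball $\mathcal B$ of radius $C\delta$ around $\tilde\beta$. As before, $\Pr(N>|I_3|)=o(1)$.

\medskip\noindent\emph{Localizing the bias.}
Let $t$ be as in Appendix \ref{app_fo}, and put $S=\{z:|z'\tilde\beta|\le t\}$ and $\lambda=\delta^{\alpha/2}\log n$. Then $\Pr(Z\in S)\le K(2t)^\alpha+n^{-2}\le Ct^\alpha$. Truncating $(v'Z)^2$ at $C\log n$ gives
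\begin{equation}
\E\big[(v'Z)^2\one\{Z\in S\}\big]\le C\lambda^2\quad\text{for every unit vector }v.
\label{eq:strip}
\end{equation}
Let $\ell(z,x)=m_1(x)-x\one\{z'\tilde\beta>0\}$, which is $1$-Lipschitz in $x$. The conditional mean of $\hat\theta_1^{\mathrm{fo}}$ is $\theta_1-\E\ell(Z,Z'\beta)$. For a distribution $Q$ and $v\in\mathcal B$, define
\[
L_Q(v)=\int_S\ell(z,z'v)\,dQ(z),\qquad H_Q(v)=h\int_Sw(z'v)\,dQ(z).
\]
Let $F$ be the distribution of $Z$. We have $0\le\ell(Z,Z'\beta)\le|\Delta|\one\{|Z'\tilde\beta|\le|\Delta|\}$, so the complement of $S$ contributes at most $C/n$ to the bias. With $\eta=n^{-1/2}+\lambda\delta^2$, equations \eqref{eq:w} and \eqref{eq:strip} yield
\begin{equation}
|L_F(b)-\E\ell(Z,Z'\beta)|\le C\eta,\qquad H_F(b)\le C(h^{1+\alpha}+\eta).
\label{eq:loc}
\end{equation}

\medskip\noindent\emph{Choosing a covariate distribution.}
Let $\hat F$ be the empirical distribution of the covariates in $I_4$. The integrands of $L_Q$ and $H_Q$ are $2$-Lipschitz in $z'v$ and lie in $[0,1]$ at $v=\tilde\beta$. By symmetrization, the contraction inequality \citep[Theorem 4.12]{LT}, and \eqref{eq:strip},
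\[
\E\sup_{\mathcal B}\big\{|L_{\hat F}-L_F|+|H_{\hat F}-H_F|\big\}
\le\frac C{\sqrt n}+C\delta\sqrt{\frac{\E[\|Z\|^2\one\{Z\in S\}]}n}\le C\eta.
\]
Choose a sub-Gaussian $Q$ that minimizes $\sup_{\mathcal B}\{|L_Q-L_{\hat F}|+|H_Q-H_{\hat F}|\}$ to within $\eta$. The choice can be made measurably: $\tilde\beta$ takes countably many values, and for each of them the pairs $(L_Q,H_Q)$ form a separable set of continuous functions on $\mathcal B$. Since $F$ is a candidate, with probability at least $0.99$,
\begin{equation}
|L_Q(b)-L_F(b)|+|H_Q(b)-H_F(b)|\le C\eta.
\label{eq:Q}
\end{equation}

\medskip\noindent\emph{The estimator.}
Let $\bar\xi=\nu^{-1}\sum_{i\le N}\xi_i$ and
\[
\hat\theta=\hat\theta_1^{\mathrm{fo}}+\int_S\big[\hat g_1(z)-z'\bar\xi\,\one\{z'\tilde\beta>0\}\big]\,dQ(z).
\]
Condition also on $I_4$. By Lemma \ref{lem:poisson} and \eqref{eq:g}, the mean of the integral is within $CH_Q(b)$ of $L_Q(b)$. Its standard deviation is at most $C\{n^{-1/2}+H_Q(b)\}$, by \eqref{eq:off} and $\Var(\bar\xi)=\Omega/\nu$. The standard deviation of $\hat\theta_1^{\mathrm{fo}}$ is at most $Cn^{-1/2}$. Combining these bounds with \eqref{eq:loc}, \eqref{eq:Q} and Chebyshev's inequality gives $|\hat\theta-\theta_1|\le C(h^{1+\alpha}+\eta)$ with probability at least $0.9$.
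\end{proof}

\end{document}
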